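# A short proof of Nilsson's theorem on the M most probable configurations

Claude

*Autonomous unpublished manuscript*

Let a non-negative function of finitely many discrete variables factorize on a junction tree with $p$ cliques. Nilsson (1998) showed that, after one collection of max-flows, its $M$ best configurations can be found in $O(Mp|\bar R|+pM\log pM)$ further unit-cost operations, where $|\bar R|$ is the mean number of configurations of a residual. We give a short proof, with the smaller bound $O(Mp|\bar R|+M\log M)$. The proof visits the cliques once in depth-first order, keeping the $M$ partial configurations with the best completions. It needs no partitioning scheme and no priority queue. Nilsson's formulae for constrained maxima follow from the same recursion.

*Keywords:* Bayesian network, beam search, junction tree, max-marginal, most probable explanation, selection

## 1. Introduction

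In a probabilistic expert system, a joint distribution too large to tabulate is stored as a family of small tables on a junction tree. Dawid (1992) showed how local messages, called max-flows, yield a most probable configuration. Finding the $M$ most probable configurations is harder, because the tables left by these messages need not display their probabilities.

Seroussi and Golmard (1994) enlarged the messages so as to keep $M$ partial solutions for every configuration of a separator. The cost of each further solution then grows with the size of the separators.

Nilsson (1998) proved that this factor can be avoided. His method is a partitioning scheme of the kind introduced by Lawler (1972). It divides the configurations not yet reported into cells, evaluates the maximum over each cell (his Theorems 3 and 4), recovers a maximizer in the best cell, and divides that cell again.

Flerova, Marinescu and Dechter (2016) instead combine variable elimination with best-first search. Tziavelis *et al.* (2020) and Tziavelis, Gatterbauer and Riedewald (2022) treat partitioning and recursive enumeration for general dynamic programs on trees. Their bounds avoid the factor $|\bar R|$, so the bound proved here is not a record. All these methods produce one solution at a time, and their proofs must account for the candidates left waiting between solutions.

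Here we use induction on the cliques rather than on the solutions. A partial configuration is valued by its best completion. When a clique is added, the $M$ best partial configurations are found among the extensions of the previous $M$ best, and everything else is discarded for good. No cells or waiting candidates remain to be described. The proof consists of one identity, one inequality and a count of operations.

The ingredients have earlier sources. The identity (Lemma 1) is the standard calculation behind max-flows and variable elimination (Dawid, 1992; Dechter, 1999). The inequality (Lemma 2) says that beam search is exact when its scores are exact. Schlesinger, Flach and Vodolazskiy (2014, Algorithm 2 and Lemma 5) use this principle for minimax labelling problems, and theirs is the closest earlier argument we know. Kool, van Hoof and Welling (2019) use it for sampling without replacement. What we add is that these two facts, with linear-time selection and a depth-first numbering, give Nilsson's theorem including its running time. Both lemmas are proved below, and the only result we import is the selection algorithm.

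Section 2 fixes the notation, and Section 3 proves the identity. Section 4 gives the algorithm and its correctness. Section 5 counts the operations and corrects Nilsson's estimate for the initial collection, which is common to his method and ours. Section 6 treats the case where $M$ is not known in advance and derives his Theorems 3 and 4.

## 2. Basic structure

Let $U$ be a finite set of variables, where $u\in U$ has a finite non-empty set of values $\mathcal H_u$. For $A\subseteq U$ put $\mathcal H_A=\prod_{u\in A}\mathcal H_u$, and write $\mathcal H=\mathcal H_U$. The set $\mathcal H_\emptyset$ has one element. The restriction of a configuration $x$ to $A$ is $x_A$, and $\max_A$ denotes maximization over the variables in $A$. For a function $f$ on $\mathcal H$, its *max-marginal* on $A$ is $\hat f_A=\max_{U\setminus A}f$.

We set $1/0=0$. Then $1/(st)=(1/s)(1/t)$ for all $s,t\ge0$.

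### 2.1. *Junction tree representation*

A *junction tree* is a tree whose vertices, the *cliques*, are subsets of $U$ that cover $U$, such that the cliques containing any given variable form a subtree.

Choose a root $C_1$, and number the cliques $C_1,\dots,C_p$ so that the parent $C_{\pi(j)}$ of $C_j$ has $\pi(j)<j$. Put $T_0=\emptyset$ and

$$T_j=C_1\cup\dots\cup C_j,\qquad S_j=C_j\cap T_{j-1},\qquad R_j=C_j\setminus S_j .$$

Thus $T_j$ is the disjoint union of $T_{j-1}$ and the *residual* $R_j$. For $j>1$, the path from $C_j$ to any earlier clique passes through its parent, so $S_j$ is the *separator* $C_j\cap C_{\pi(j)}$. (Nilsson calls it $S_{j-1}$.)

We are given non-negative tables $a_j$ on $\mathcal H_{C_j}$ and $b_j$ on $\mathcal H_{S_j}$, with $b_1=1$. The function

$$f=\prod_{j=1}^p \frac{a_j}{b_j} \tag{1}$$

is said to *factorize* on the tree. It need not sum to one, and zeros and ties are allowed.

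### 2.2. *Counting operations*

We use unit costs, as Nilsson does. An arithmetic operation, a comparison, a table look-up or the use of a pointer takes one step. A clique configuration is a single table address, and conversion between the addresses of a clique and those of its separators and residual takes one step. A member of $\mathcal H$ is reported as its $p$ clique configurations. We write

$$|\bar R|=\frac1p\sum_{j=1}^p|\mathcal H_{R_j}|\ \ge 1 .$$

## 3. The best completion of a partial configuration

Let $g_j=\hat f_{T_j}$, so that $g_j(y)$ is the value of the best completion of $y\in\mathcal H_{T_j}$. By definition,

$$g_p=f,\qquad g_{j-1}=\max_{R_j}g_j . \tag{2}$$

To *collect max-flows* towards the root is to compute, for $j=p,\dots,1$, the tables

$$\phi_j=a_j\prod_{k:\,\pi(k)=j}\frac{m_k}{b_k}\quad\text{on }\mathcal H_{C_j},\qquad m_j=\max_{R_j}\phi_j\quad\text{on }\mathcal H_{S_j}. \tag{3}$$

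**Lemma 1.** We have $g_0=m_1$ and, for $j=1,\dots,p$,

$$g_j=g_{j-1}\,\frac{\phi_j}{m_j}. \tag{4}$$

**Proof.** We show by downward induction on $j\geq1$ that

$$g_j=\prod_{i\le j}\frac{a_i}{b_i}\ \prod_{k:\,\pi(k)\le j<k}\frac{m_k}{b_k}. \tag{5}$$

For $j=p$ this is (1). Given (5), group $a_j$ with the factors having $\pi(k)=j$. This gives $g_j=h\phi_j$, where the product $h\ge0$ of the other factors involves only variables in $T_{j-1}$. Maximizing over $R_j$ gives $g_{j-1}=hm_j$. For $j>1$ this is (5) with $j-1$ in place of $j$, and for $j=1$ it reads $g_0=m_1$.

Finally, $\phi_j$ vanishes wherever $m_j$ does. Hence $g_j=h\phi_j=hm_j(\phi_j/m_j)$, which is (4). □

## 4. The M most probable configurations

### 4.1. *Adding one clique*

Fix an order on each $\mathcal H_{R_j}$, and order $\mathcal H_{T_j}=\mathcal H_{R_1}\times\dots\times\mathcal H_{R_j}$ lexicographically. *Rank* the members of $\mathcal H_{T_j}$ by decreasing $g_j$, breaking ties in favour of the lexicographically earlier one. Let $B_j$ consist of the first $M$ in this ranking, or of all of them if there are fewer than $M$. Since $g_p=f$, our task is to find $B_p$.

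**Lemma 2.** $B_j\subseteq B_{j-1}\times\mathcal H_{R_j}$.

**Proof.** Let $(y,z)\in\mathcal H_{T_{j-1}}\times\mathcal H_{R_j}$ with $y\notin B_{j-1}$. Then $M$ distinct configurations $y'$ outrank $y$. By (2), each has an extension $(y',z')$ with

$$g_j(y',z')=g_{j-1}(y')\ge g_{j-1}(y)\ge g_j(y,z).$$

If equality holds throughout, then $y'$ is lexicographically earlier than $y$. In either case $(y',z')$ outranks $(y,z)$. Hence $(y,z)\notin B_j$. □

### 4.2. *The algorithm*

**Step 1.** Compute the tables (3). Let $B_0$ consist of the empty configuration, with value $m_1$.

**Step 2.** For $j=1,\dots,p$:

- List $B_{j-1}\times\mathcal H_{R_j}$ in lexicographic order, computing each value by (4).
- Keep the $M$ entries of highest rank (all entries, if there are fewer), leaving them in lexicographic order.

**Step 3.** Sort the final list by rank.

By Lemma 1 the values computed at stage $j$ are those of $g_j$. By Lemma 2 and induction, the entries kept are exactly $B_j$. So the algorithm is correct.

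**Example.** Take the ASIA network with the tables, clique numbering and evidence of Nilsson (1998, Examples 1 and 2). Let $M=4$, and put each unbarred state before the barred one. Table 1 shows the lists. Its last row gives the four configurations found in his Example 3.

**Table 1.** *The members of $B_j$ with positive value, in rank order. Values are multiplied by $10^7$ and rounded. Variables fixed by the evidence are omitted.*

| $j$ | First | Second | Third | Fourth |
|---|---|---|---|---|
| 1 | $\bar t$: 1955 | $t$: 926 | | |
| 2, 3 | $\bar tel$: 1955 | $te\bar l$: 926 | $\bar t\bar e\bar l$: 770 | $tel$: 103 |
| 4, 5 | $\bar telb$: 1955 | $\bar tel\bar b$: 931 | $te\bar lb$: 926 | $\bar t\bar e\bar lb$: 770 |
| 6 | $\bar telbd$: 1955 | $\bar tel\bar bd$: 931 | $\bar tel\bar b\bar d$: 931 | $te\bar lbd$: 926 |

## 5. Complexity analysis

We use the selection theorem of Blum *et al.* (1973): the element of any given rank among $n$ totally ordered keys can be found in $O(n)$ operations in the worst case.

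### 5.1. *The cost after collection*

**Theorem 1.** Let $f$ factorize on a junction tree with $p$ cliques, and let $M\ge1$. After one collection of max-flows, the $M$ best configurations of $f$ (all configurations, if there are fewer) and their values can be found in $O(Mp|\bar R|)$ operations. They can be put in decreasing order of value in $O(M\log M)$ more.

**Proof.** Number the cliques in depth-first preorder, and let $d_j$ be the depth of $C_j$. Store $y\in B_j$ as a record holding $g_j(y)$, $y_{C_j}$ and two pointers. The *back* pointer leads to the record of $y_{T_{j-1}}$. For $j>1$, the *up* pointer leads to the record of $y_{T_{\pi(j)}}$.

To extend $y\in B_{j-1}$, where $j>1$, we locate the record of $y_{T_{\pi(j)}}$. It supplies both $y_{S_j}$ and the up pointer for the extensions. In preorder, $C_{\pi(j)}$ is $C_{j-1}$ or one of its ancestors, so this record is reached by following $d_{j-1}-d_j+1$ up pointers. Over all stages, the number of pointers followed is at most

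$$M\sum_{j=2}^p(d_{j-1}-d_j+1)\le Mp .$$

Stage $j$ lists at most $M|\mathcal H_{R_j}|$ extensions, and by (4) each now costs $O(1)$. Two entries are compared by value and then by position in the list. One selection and one scan therefore extract $B_j$ in $O(M|\mathcal H_{R_j}|)$ operations. Summing over $j$ gives $O(Mp|\bar R|)$.

Reading out $B_p$ along the back pointers costs $O(Mp)$, and sorting it costs $O(M\log M)$. □

Nilsson's bound can be reached even without the selection theorem. Building a binary heap on each list and extracting $M$ entries gives a total of $O(Mp|\bar R|+pM\log M)$.

### 5.2. *The cost of collection*

The tables (3) are those of Nilsson's charge $K^*$, so the two methods begin with the same computation. It takes $O(W)$ operations, where

$$W=|\mathcal H_{C_1}|+\sum_{j=2}^p\bigl(|\mathcal H_{C_j}|+|\mathcal H_{C_{\pi(j)}}|\bigr)\le 2p\max_j|\mathcal H_{C_j}| .$$

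Nilsson charges the same amount per flow, but bounds the total by $2p|\bar C|$, where $|\bar C|$ is the mean size of a clique table. This has the right order when the degrees are bounded or the tables have comparable sizes. In general it undercounts a large clique with many neighbours. For example, take a star with $k$ binary variables in its centre and $k$ leaves of two binary variables each. Then $p|\bar C|=2^k+4k$, while the flows cost $k(2^k+4)$.

For general trees, the first term of his bound (16) should therefore be $W$. The totals are

$$O(W+Mp|\bar R|+pM\log pM)\quad\text{and}\quad O(W+Mp|\bar R|+M\log M)$$

for his method and ours respectively.

## 6. Related problems

The proof of Theorem 1 is complete. We now recover two further parts of Nilsson's result.

### 6.1. *When M is not known in advance*

Nilsson's method can be stopped after any number of solutions. The usual device of doubling gives our method the same property.

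**Corollary 1.** After one collection of max-flows, the configurations can be reported in decreasing order of $f$, with $O(p|\bar R|+\log L)$ operations between the $(L-1)$th and the $L$th.

**Proof.** The ranking does not depend on $M$. Let run $k$ consist of Steps 2 and 3 with $M=2^k$. It costs at most $c\,2^k(p|\bar R|+k)$ for a constant $c$. Unless it exhausts $\mathcal H$, it supplies at least $2^{k-1}$ new configurations, those of rank $L$ with $2^{k-1}<L\le2^k$.

Perform run 0. Thereafter, each time a new configuration from run $k$ is reported, perform $4c(p|\bar R|+k+1)$ operations of run $k+1$. That run is then finished by the time its output is needed. Since $k<1+\log_2L$, the bound follows. □

### 6.2. *Maximization under constraints*

The two cases of the next theorem are Nilsson's Theorems 4 and 3 respectively. Any numbering as in Section 2.1 is allowed, and an empty maximum is zero.

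**Theorem 2.** Let $(\psi_i,\chi_i)=(\phi_i,m_i)$ for all $i$, or let $(\psi_i,\chi_i)=(\hat f_{C_i},\hat f_{S_i})$ for all $i$. For $1\le j\le p$, $x^*\in\mathcal H$ and $Z\subseteq\mathcal H_{R_j}$,

$$\max\{f(x):x_{T_{j-1}}=x^*_{T_{j-1}},\ x_{R_j}\in Z\}
=\left(\prod_{i=1}^{j-1}\frac{\psi_i(x^*_{C_i})}{\chi_{i+1}(x^*_{S_{i+1}})}\right)\max_{z\in Z}\psi_j(x^*_{S_j},z).$$

**Proof.** In both cases $g_1=\psi_1$, by (5) or by definition. We claim that also $g_i=g_{i-1}\psi_i/\chi_i$. In the first case this is (4). For the second, maximize (4) over $T_{i-1}\setminus S_i$, which is disjoint from $C_i$, to get

$$\hat f_{C_i}=\hat f_{S_i}\,\frac{\phi_i}{m_i}.$$

So $\hat f_{C_i}/\hat f_{S_i}=\phi_i/m_i$ wherever $\hat f_{S_i}>0$. Elsewhere $g_{i-1}=g_i=0$, and the claim follows.

Iterating gives $g_j=\psi_j\prod_{i<j}(\psi_i/\chi_{i+1})$. The required maximum is $\max_{z\in Z}g_j(x^*_{T_{j-1}},z)$, which is the stated expression. □
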